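\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{^\intercal}

\title{A short proof of the finite termination of BFGS\\ on a class of piecewise linear non-smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The BFGS method with an Armijo-Wolfe line search often succeeds on non-smooth problems, but its analysis has been laborious even for very simple objectives. Xie and W\"achter proved that on the function $|x^{(1)}|+x^{(2)}+\dots+x^{(n)}$ the method terminates after finitely many iterations with an unbounded search direction. We give a much shorter proof under the same hypotheses. By following one off-diagonal entry of the Hessian approximation, we show that a normalized step size shrinks by a factor of at most $1-c_1$ per iteration, where $c_1$ is the Armijo parameter, although in an infinite run it would have to stay above $1$. The argument also gives an explicit bound on the number of iterations.
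\end{abstract}

\section{Introduction}

The Broyden--Fletcher--Goldfarb--Shanno (BFGS) method was designed for smooth objective functions, and its convergence on smooth convex problems goes back to Powell \cite{Powell}. The experiments of Lewis and Overton \cite{LO} showed that, with an Armijo-Wolfe line search, it is also effective on many non-smooth problems.

This behavior has been explained for several classes of functions. Lewis and Zhang \cite{LZ} showed that the method cannot stall at a non-stationary point of a maximum of two affine functions. Guo and Lewis \cite{GL} extended Powell's theorem to certain non-smooth convex functions, including the Euclidean norm. Recently, Xie \cite{Xie} proved convergence for all coercive, positively homogeneous convex functions, and constructed a convex function with four affine pieces on which the method fails.

The subject of this paper is a theorem of Xie and W\"achter \cite[Theorem IV.1]{XW}: on a function with two linear pieces whose gradients are linearly independent, BFGS finds an unbounded direction in finitely many iterations. This says more than the absence of stalling, because it also excludes an infinite zigzag along which the function values tend to $-\infty$. On functions of the same kind, Asl and Overton showed that the gradient method \cite{AOgrad} and scaled memoryless BFGS \cite{AOlbfgs} can converge to non-stationary points, whereas unscaled memoryless BFGS either terminates or drives the function values to $-\infty$ \cite{AOnew}.

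The proof in \cite{XW} is the only proof of finite termination that we know of. It derives coupled nonlinear recurrences for four scalars and transforms them to four new variables. It then shows that each of the new variables has a limit, and reaches a contradiction in that limit. We replace all of this by two short lemmas, which show that an infinite run would satisfy
\[
1<a_k\le(1-c_1)^k a_0\qquad\text{for all }k.
\]

The quantity $a_k$ is the normalized step size of \cite{XW} in a different form. The alternation of the gradients, the bound $a_k>1$, and the sign condition $r_k>0$ below are also due to \cite{XW}, and we prove them again. Adding two consecutive sufficient decrease inequalities is a device used in \cite{AOlbfgs,AOnew}, and the quadratic form of the Hessian approximation is evaluated along selected vectors in \cite{Xie}. Our contribution is to express $a_k$ through an off-diagonal entry of the Hessian approximation. The update of that entry is a single subtraction, and two linear equations then give the ratio $a_{k+1}/a_k$ exactly. Only textbook properties of the BFGS update are used without proof.

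Section~\ref{sec:problem} states the problem, and Section~\ref{sec:relations} computes the ratio $a_{k+1}/a_k$. The theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains two illustrations, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation.}
We write $x^{(i)}$ for component $i$ of a vector $x$. Subscripts count iterations.

\section{Description of the problem}\label{sec:problem}

Let $n\ge2$ and
\begin{equation}\label{eq:f}
f(x)=\bigl|x^{(1)}\bigr|+\sum_{i=2}^n x^{(i)},\qquad x\in\mathbb R^n.
\end{equation}
Fix parameters $0<c_1<c_2<1$, a starting point $x_0$, and a symmetric positive definite matrix $H_0$. As in \cite{XW}, we require the following.

\begin{assumption}\label{as:diff}
Every iterate satisfies $x_k^{(1)}\ne0$, so that $g_k=\nabla f(x_k)$ exists.
\end{assumption}

In iteration $k$, the algorithm searches along $p_k=-H_kg_k$ for a step size $\alpha_k>0$ such that $s_k=\alpha_kp_k$ and $x_{k+1}=x_k+s_k$ satisfy the \textbf{sufficient decrease condition} and the \textbf{curvature condition},
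\begin{align}
f(x_{k+1})&\le f(x_k)+c_1\,g_k\T s_k,\label{eq:armijo}\\
g_{k+1}\T s_k&\ge c_2\,g_k\T s_k.\label{eq:wolfe}
\end{align}
If there is none, the algorithm \textbf{terminates}. Otherwise it takes any such step size and \textbf{completes} the iteration by setting $y_k=g_{k+1}-g_k$ and
\[
H_{k+1}=\Bigl(I-\frac{s_ky_k\T}{y_k\T s_k}\Bigr)H_k\Bigl(I-\frac{y_ks_k\T}{y_k\T s_k}\Bigr)+\frac{s_ks_k\T}{y_k\T s_k}.
\]

We use these standard facts \cite[Section 6.1]{NW}. Condition \eqref{eq:wolfe} gives $y_k\T s_k>0$, so every $H_k$ is symmetric positive definite. The Hessian approximations $B_k=H_k^{-1}$ satisfy
\begin{equation}\label{eq:secant}
B_ks_k=-\alpha_kg_k,\qquad B_{k+1}s_k=y_k,
\end{equation}
and
\begin{equation}\label{eq:B}
B_{k+1}=B_k-\frac{g_kg_k\T}{g_k\T H_kg_k}+\frac{y_ky_k\T}{y_k\T s_k}.
\end{equation}
The last formula is the direct BFGS update \cite[(6.19)]{NW}, with $-\alpha_kg_k$ substituted for $B_ks_k$.

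\section{Iterative relations}\label{sec:relations}

The gradient of $f$ takes only the two linearly independent values $(\pm1,1,\dots,1)\T$. Since $y_k\ne0$, they alternate: $g_{k+2}=g_k$. Define
\[
d_k=-g_k\T s_k,\qquad r_k=g_{k+1}\T s_k.
\]
Along the step $s_k$, the linear piece that is active at $x_k$ drops by $d_k$, and the other piece rises by $r_k$. We have $d_k>0$ and $d_k+r_k=y_k\T s_k>0$.

Let $G=[\,g_0\ \ g_1\,]$, and let $u_0,u_1$ be the columns of $H_0G(G\T H_0G)^{-1}$. Setting $u_{k+2}=u_k$, we have
\begin{equation}\label{eq:dual}
g_k\T u_k=1,\qquad g_{k+1}\T u_k=g_k\T u_{k+1}=0,\qquad B_0u_k\in\operatorname{span}\{g_0,g_1\}.
\end{equation}
The off-diagonal entry of $B_k$ with respect to these two vectors, and the normalized step size, are
\[
\beta_k=u_0\T B_ku_1=u_1\T B_ku_0,\qquad a_k=\beta_k\,(d_k+r_k).
\]

\begin{lemma}\label{lem:ratio}
Suppose that the algorithm completes iterations $0,\dots,k+1$. Then
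\[
a_{k+1}=\frac{r_{k+1}}{d_k}\,a_k.
\]
Moreover, if $r_{k+1}>0$, then $a_k>1$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:B} by $u_k\T$ on the left and by $u_{k+1}$ on the right. By \eqref{eq:dual}, this gives $\beta_{k+1}=\beta_k-1/(d_k+r_k)$, that is,
\begin{equation}\label{eq:a}
a_k=1+\beta_{k+1}(d_k+r_k).
\end{equation}
By \eqref{eq:B}, the range of $B_{k+1}-B_0$ lies in $\operatorname{span}\{g_0,g_1\}$. Hence so does $B_{k+1}u_k$, and inner products with $u_k$ and $u_{k+1}$ identify its coefficients:
\[
B_{k+1}u_k=\gamma\,g_k+\beta_{k+1}\,g_{k+1},\qquad\text{where }\gamma=u_k\T B_{k+1}u_k>0.
\]
Take the inner product of this equation with $s_k$ and with $s_{k+1}$. By \eqref{eq:secant}, the left-hand side becomes $y_k\T u_k=-1$ and $-\alpha_{k+1}g_{k+1}\T u_k=0$, respectively. Since $g_k=g_{k+2}$, we obtain
\begin{equation}\label{eq:rows}
\gamma\,d_k=1+\beta_{k+1}r_k,\qquad \gamma\,r_{k+1}=\beta_{k+1}d_{k+1}.
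\end{equation}
Inserting the first equation into \eqref{eq:a}, and the second into the definition of $a_{k+1}$, yields
\[
a_k=(\gamma+\beta_{k+1})\,d_k,\qquad a_{k+1}=(\gamma+\beta_{k+1})\,r_{k+1}.
\]
This proves the identity. If $r_{k+1}>0$, then $\beta_{k+1}>0$ by \eqref{eq:rows}, and so $a_k>1$ by \eqref{eq:a}.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}[Xie and W\"achter \cite{XW}]\label{thm:main}
Apply the algorithm of Section~\ref{sec:problem} to the function \eqref{eq:f}, with any $0<c_1<c_2<1$, any symmetric positive definite $H_0$, and any starting point and Armijo-Wolfe step sizes for which Assumption~\ref{as:diff} holds. Then it terminates after finitely many iterations.
\end{theorem}

It remains to bound the ratio in Lemma~\ref{lem:ratio}. Each line search condition supplies one bound.

\begin{lemma}\label{lem:bounds}
Suppose that the algorithm completes iterations $0,\dots,k+1$. Then
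\[
r_k>0\qquad\text{and}\qquad r_{k+1}\le(1-c_1)\,d_k.
\]
\end{lemma}

\begin{proof}
Since $y_{k+1}=-y_k$ and $H_{k+1}y_k=s_k$,
\[
0<y_{k+1}\T s_{k+1}=\alpha_{k+1}\,y_k\T H_{k+1}g_{k+1}=\alpha_{k+1}\,r_k.
\]
The points $x_k$ and $x_{k+2}$ lie on the same linear piece of $f$, which has gradient $g_k=g_{k+2}$. Applying \eqref{eq:armijo} twice, we get
\[
r_{k+1}-d_k=g_k\T(s_k+s_{k+1})=f(x_{k+2})-f(x_k)\le-c_1(d_k+d_{k+1})\le-c_1d_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the algorithm never terminates. By Lemma~\ref{lem:bounds}, we have $0<r_{k+1}/d_k\le1-c_1$ for every $k$. Lemma~\ref{lem:ratio} then gives
\[
1<a_k\le(1-c_1)^ka_0\qquad\text{for every }k,
\]
which is false for large $k$.
\end{proof}

The following remarks are not needed for the theorem.

\begin{remark}
As noted in \cite{XW}, $f$ is unbounded below along the last search direction. Indeed, the function $t\mapsto f(x_k+tp_k)$, $t\ge0$, starts with a negative slope and has at most one kink. If it is bounded below, then it has a kink at some $t^*>0$, followed by a nonnegative slope. Condition \eqref{eq:armijo} holds strictly at $t^*$ because $c_1<1$. Any slightly larger step size is therefore acceptable, and the algorithm does not terminate in iteration $k$.
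\end{remark}

\begin{remark}
The proof applies without change to every maximum of two affine functions with linearly independent gradients, provided that the function is differentiable at the iterates. In particular, it covers $|v_1\T x|+v_2\T x$ for linearly independent $v_1,v_2$, which is treated in \cite{XW} by a change of variables.
\end{remark}

\begin{remark}
The proof also bounds the length of a run, uniformly over $c_2$ and the choice of step sizes. If the algorithm terminates in iteration $K\ge3$, then
\begin{equation}\label{eq:K}
K<3+\frac{\log C}{c_1},\qquad\text{where }C=2\bigl|x_0^{(1)}\bigr|\;u_1\T B_0(u_0+u_1).
\end{equation}
To see this, note that both lemmas apply for $k\le K-2$. Hence $r_0>0$, $a_k>1$ for $k\le K-3$, and
\[
1<a_{K-3}\le(1-c_1)^{K-3}a_0\le e^{-c_1(K-3)}a_0.
\]
The inner product of $B_0u_1=\beta_0g_0+(u_1\T B_0u_1)g_1$ with $s_0$ gives $\beta_0d_0=(u_1\T B_0u_1)r_0$. Thus $a_0=r_0\cdot u_1\T B_0(u_0+u_1)$, and both factors are positive. Finally,
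\[
r_0=f(x_1)-f(x_0)+2\bigl|x_0^{(1)}\bigr|<2\bigl|x_0^{(1)}\bigr|,
\]
so $a_0<C$, and \eqref{eq:K} follows.
\end{remark}

\section{Numerical examples}\label{sec:examples}

We illustrate the argument with two runs in exact arithmetic. Both have $n=2$ and
\[
x_0=\begin{pmatrix}12\\-12\end{pmatrix},\qquad H_0=\begin{pmatrix}9&-3\\-3&5\end{pmatrix},
\]
so that $u_0=\frac12(1,1)\T$, $u_1=\frac12(-1,1)\T$, and $\beta_0=1/36$.

First let $(c_1,c_2)=(10^{-4},1/2)$. The step sizes $\alpha_0=4$ and $\alpha_1=3$ are acceptable and give the following values.
\[
\begin{array}{cccccccc}
\hline
k&x_k\T&s_k\T&f(x_{k+1})&d_k&r_k&\beta_k&a_k\\
\hline
0&(12,-12)&(-24,-8)&-8&32&16&1/36&4/3\\
1&(-12,-20)&(24,-16)&-24&40&8&1/144&1/3\\
\hline
\end{array}
\]
Here $a_1/a_0=1/4=r_1/d_0$, in agreement with Lemma~\ref{lem:ratio}. The next direction is $p_2=(-4,-52/3)\T$. The slope of $f$ along it is $-64/3$ before the kink and $-40/3$ after it. Both values violate \eqref{eq:wolfe}, so the algorithm terminates in iteration $2$.

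Now let $c_1=0$, and take $\alpha_k=6$ in every iteration. Induction with \eqref{eq:B} gives
\[
x_k=12\cdot2^k\begin{pmatrix}(-1)^k\\-1\end{pmatrix},\qquad
B_k=\frac{1}{36\cdot2^k}\begin{pmatrix}5&3(-1)^k\\3(-1)^k&9\end{pmatrix}.
\]
Then $f(x_k)=0$, $d_k=48\cdot2^k$, and $r_k=24\cdot2^k$, so every step satisfies \eqref{eq:armijo} and \eqref{eq:wolfe}. The run is infinite, with $a_k=2$ for all $k$. The hypothesis $c_1>0$ in Theorem~\ref{thm:main} is therefore necessary.

\section{Conclusion}\label{sec:conclusion}

The finite termination theorem of Xie and W\"achter follows from the identity $a_{k+1}=(r_{k+1}/d_k)\,a_k$. In an infinite run, the curvature condition would keep $a_k$ above $1$, while the sufficient decrease condition would make it decay geometrically. This gives the theorem in full, together with the iteration bound \eqref{eq:K}. The argument depends on the alternation between exactly two gradients, and the counterexample in \cite{Xie} shows that BFGS can fail when more pieces meet.

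\end{document}
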